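# ON THE SUMMABILITY OF BREGMAN PROXIMAL STEPS IN FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Bregman distances $D_k$ between consecutive iterates of the proximal point method of Butnariu and Iusem, for solvable convex problems in $\mathbb{R}^n$ whose feasible set lies in the interior of the domain of the kernel. Their convergence analysis gives $\sum D_k<\infty$. For the parallel method this cannot be improved: in the plane, with suitable data satisfying all their hypotheses, the numbers $D_k$ dominate any prescribed summable sequence. For the sequential method it can be improved: $\sum D_k^\theta<\infty$ for every $\theta>(n+1)/(n+3)$. However, the exponent $1/2$, which is valid for the quadratic kernel, fails for general kernels. We construct a planar example in which the series diverges for $\theta=0.51$ and, for large $n$, examples in which it diverges for $\theta=1-20\sqrt{(\ln n)/n}$. The examples use specially built kernels and parameters tending to zero. The exact critical exponent of the sequential method remains open for $n\ge2$.

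Keywords: Proximal point method, Bregman distance, Totally convex function, Self-contracted curve, Finite length, Lower bound.

## 1. INTRODUCTION

The proximal point method minimizes a convex function $g$ over a closed convex set $C$ by solving a sequence of regularized problems. In the version of Censor and Zenios [5], the regularizing term is the Bregman distance

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle$$

of a strictly convex function $f$, called here the *kernel*. Put

$$T_\omega(x)=\operatorname{argmin}\{g(y)+\omega D_f(y,x);\ y\in C\}. \tag{1.1}$$

Given $b>0$ and probability measures $\lambda_k$ on $(0,b]$, the *parallel method* of Butnariu and Iusem [4] is

$$x^0\in C,\qquad x^{k+1}=\int_0^b T_\omega(x^k)\,d\lambda_k(\omega). \tag{1.2}$$

The method is called *sequential* when each $\lambda_k$ is a point mass, so that $x^{k+1}=T_{\omega_k}(x^k)$.

We are concerned with the sizes of the steps,

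$$D_k:=D_f(x^{k+1},x^k).$$

One conclusion of [4, Theorem 1(II) and Corollary 1] is that $D_k\to0$. The proof gives more. If $z$ is an optimal solution, then

$$\sum_{k=0}^\infty D_k\le D_f(z,x^0), \tag{1.3}$$

provided that the method is sequential or that $D_f(z,\cdot)$ is convex. The sequential case also follows from the earlier analysis of Chen and Teboulle [6].

For the classical method, with $f(x)=\frac12|x|^2$ on $\mathbb{R}^n$, a much stronger statement is known. Daniilidis, David, Durand-Cartagena and Lemenant [8], extending work of Manselli and Pucci [11], proved that bounded proximal sequences have finite length, whatever the parameters $\omega_k$ are. In our notation,

$$\sum_{k=0}^\infty D_k^{1/2}<\infty. \tag{1.4}$$

The underlying theorem on self-contracted curves has been extended to Riemannian manifolds [9] and to all finite dimensional normed spaces [14]. These extensions do not cover general kernels, since $D_f^{1/2}$ need not be comparable to a Riemannian or norm distance. Bolte and Pauwels [3] have constructed pathological trajectories for Bregman methods and regularization paths, and a recent framework for convergence of Bregman iterates is given in [7]. We know of no earlier result locating, between (1.3) and (1.4), what holds for all the kernels admitted in [4].

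The answer is different for the two methods. For the parallel method, summability is the only restriction on the size of the steps, even in the plane (Theorem 1). For the sequential method, (1.3) can be improved by a power in every finite dimension, with no additional assumption on $f$ (Theorem 2). The improvement stops short of (1.4) already in the plane, and it shrinks polynomially as the dimension grows (Theorem 3). Our upper and lower bounds for the sequential method do not coincide.

All the examples use parameters $\omega$ tending to zero. This is allowed in [4] and [8], and it is the regime of superlinear convergence in [13]. Section 4 explains why such parameters are needed. It also shows that, at the cost of one dimension, the kernels in the sequential examples can be taken to be powers of smooth uniformly convex norms.

## 2. A SUMMABILITY ANALYSIS OF THE PROXIMAL POINT METHOD

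We write $|\cdot|$ for the Euclidean norm of $\mathbb{R}^n$ and $U$ for its closed unit ball. The number $b>0$ is fixed. We make the following assumptions:

(A) The set $C\subset\mathbb{R}^n$ is nonempty, closed and convex, and $g:C\to\mathbb{R}$ is convex, lower semicontinuous and attains its minimum;

(B) The convex function $f$ is differentiable and strictly convex on the interior of its domain, this interior contains $C$, and the sets $\{y\in C;\ D_f(z,y)\le\alpha\}$ are bounded for all $z\in C$ and $\alpha\ge0$.

In finite dimension such a kernel is Fréchet differentiable and totally convex, so the standing hypotheses of [4] hold. In particular, the operators (1.1) and the sequences (1.2) are well defined [4, Lemmas 1 and 3].

The first result shows that the summability asserted in (1.3) is sharp for the parallel method.

**Theorem 1.** *Let $\{d_k\}_{k\ge0}$ be a summable sequence of positive numbers. Then there exist a closed convex cone $C\subset\mathbb{R}^2$, a Lipschitz convex function $g$, a kernel $f:\mathbb{R}^2\to\mathbb{R}$, a point $x^0\in C$ and measures $\lambda_k$, each concentrated on at most two points of $(0,b]$, such that:*

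(I) *Conditions* (A) *and* (B) *hold, the only optimal solution is $0$, and $D_f(0,\cdot)$ is convex;*

(II) *The sequence* (1.2) *satisfies $D_k\ge d_k$ for every $k$.*

No such statement is possible for the sequential method.

**Theorem 2.** *Suppose that* (A) *and* (B) *hold in $\mathbb{R}^n$, and let $\{x^k\}$ be generated by the sequential method with any positive parameters $\omega_k$. Then there is a constant $K$, which may depend on the data, such that*

$$\#\{k;\ D_k\ge\varepsilon\}\le K\varepsilon^{-(n+1)/(n+3)}\ln(2/\varepsilon),\qquad 0<\varepsilon\le1. \tag{2.1}$$

*Consequently, $\sum D_k^\theta<\infty$ for every $\theta>(n+1)/(n+3)$.*

The next result limits any further improvement.

**Theorem 3.** *Suppose that either*

(I) *$n\ge2$ and $\theta=0.51$, or*

(II) *$n$ is sufficiently large and $\theta=1-20\sqrt{(\ln n)/n}$.*

*Then there exist a kernel $f:\mathbb{R}^n\to\mathbb{R}$ and a Lipschitz convex function $g$ satisfying* (A) *and* (B) *with $C=\mathbb{R}^n$, a point $x^0$, and parameters $\omega_k\in(0,b]$, for which the sequential method gives $\sum D_k^\theta=\infty$.*

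Let $\theta_n$ be the infimum of the exponents $\theta>0$ such that $\sum D_k^\theta<\infty$ for every sequence generated by the sequential method in $\mathbb{R}^n$ under (A) and (B).

**Corollary 1.** *We have $\theta_1=1/2$, and $1/2<\theta_n<1$ for all $n\ge2$. Moreover, $0.51\le\theta_2\le0.6$ and, for all sufficiently large $n$,*

$$\frac{2}{n+3}\le1-\theta_n\le20\sqrt{\frac{\ln n}{n}}. \tag{2.2}$$

## 3. PROOFS OF THEOREMS 1, 2 AND 3

We divide the proofs into lemmas. The first produces an objective function with prescribed proximal points.

**Lemma 1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be differentiable and strictly convex, let $p^j\to p^*$, and let $Q_j$ be finite nonempty sets, $j\ge1$. Suppose that*

$$\inf_{l>j}\,\langle f'(p^j)-f'(x),\,p^l-p^j\rangle>0\qquad(j\ge1,\ x\in Q_j). \tag{3.1}$$

*Then there are numbers $\omega_j\in(0,b]$ and a Lipschitz convex function $g\ge0$ such that $g(p^*)=0$, $g(p^j)>0$, and*

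$$\omega_j[f'(x)-f'(p^j)]\in\partial g(p^j)\qquad(j\ge1,\ x\in Q_j). \tag{3.2}$$

*In particular, $T_{\omega_j}(x)=p^j$ for $x\in Q_j$ whenever $C$ contains these points.*

**Proof.** Let $\eta_j>0$ be the least of the infima (3.1) over $x\in Q_j$, and put

$$g_j(y)=\eta_j+\max_{x\in Q_j}\langle f'(x)-f'(p^j),y-p^j\rangle .$$

Then $g_j(p^j)=\eta_j$ and $g_j(p^l)\le0$ for $l>j$. Hence $g_j(p^*)\le0$.

Choose $\omega_j\in(0,b]$ successively, so small that the Lipschitz constant of $\omega_jg_j$ and the number $|\omega_jg_j(p^*)|$ are at most $2^{-j}$, and that $\omega_jg_j(p^l)\le\omega_l\eta_l$ for all $l<j$. The function $g=\sup_j\omega_jg_j$ is convex and Lipschitz. Since $\omega_jg_j\to0$ pointwise, we have $g\ge0$ and $g(p^*)=0$. At $p^j$ the supremum is attained by $\omega_jg_j$. This gives $g(p^j)>0$ and (3.2). Finally, (3.2) says that $p^j$ minimizes $g+\omega_jD_f(\cdot,x)$ over $\mathbb{R}^n$. □

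We can now prove Theorem 1. The iterates will zigzag across a line along which $f$ almost has a kink. Averaging makes this possible, because the same distant proximal point can be used many times with small weights.

**Proof of Theorem 1.** Put

$$\varepsilon_k=\Big(\sum_{i\ge k}d_i\Big)^{1/2},\qquad h_0=1,\qquad h_{k+1}=d_k/\varepsilon_k .$$

Then $\varepsilon_k\to0$, and $\sum h_k<\infty$ because $h_{k+1}\le2(\varepsilon_k-\varepsilon_{k+1})$.

*The kernel.* The sets $I_m=\{k;\ 2^{-m-1}<\varepsilon_k\le2^{-m}\}$, $m\in\mathbb{Z}$, are finite. For each nonempty $I_m$ choose $p_m\in(1,2]$ so that $h_{k+1}^{p_m-1}\ge1/2$ for $k\in I_m$. Summing over these $m$, which are bounded below, define

$$\psi(u)=\sum_m2^{1-m}|u|^{p_m},\qquad f(u,r)=\psi(u)+r^2/2 .$$

The series and the differentiated series converge uniformly on bounded sets, and

$$\psi(h_{k+1})\ge\varepsilon_kh_{k+1}=d_k. \tag{3.3}$$

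The function $f$ is differentiable and strictly convex. It satisfies (B), since the Bregman distance of $|u|^p$, $p>1$, is coercive in its second argument. Also,

$$D_f(0,(u,r))=\sum_m2^{1-m}(p_m-1)|u|^{p_m}+r^2/2$$

is convex.

*The iterates.* Put

$$W=14\sum_kh_k,\qquad R=\sqrt{2W\psi'(W)},\qquad w_j=64^{-j}W,\qquad s_j=8^{-j}R .$$

Choose $0=k_0<k_1<\cdots$ with $\sum_{k\ge k_j}h_k\le w_j/14$. For $k_j\le k<k_{j+1}$ let

$$\alpha_k=\frac{h_k+h_{k+1}}{h_k+w_j},\qquad \rho_k=s_j\Big(8-7\sum_{k_j\le i<k}\alpha_i\Big).$$

The numbers $\alpha_k$ in this range have sum at most $1/7$, so $7s_j\le\rho_k\le8s_j$. For the same $k$ define

$$q^k=((-1)^kh_k,\rho_k),\qquad a^k=\begin{cases}(-w_j,3s_j)&\text{if $k$ is even},\\ (w_j,2s_j)&\text{if $k$ is odd},\end{cases}$$

and set

$$x^0=(h_0,9R),\qquad x^{k+1}=(1-\alpha_k)q^k+\alpha_ka^k. \tag{3.4}$$

By the choice of $\alpha_k$, we have $x^k=((-1)^kh_k,r_k)$ for some $r_k$. Moreover,

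$$r_{k+1}\ge\rho_k-6\alpha_ks_j>\rho_k-7\alpha_ks_j\ge\rho_{k+1}.$$

Thus $r_k>\rho_k$ for all $k$.

*The objective.* List the points $q^k$ and the distinct points among the $a^k$ in order of decreasing second coordinate. These coordinates are distinct, and the resulting sequence tends to $0$. Attach the set $\{x^k\}$ to $q^k$, and attach the finite set $\{x^k;\ a^k=a\}$ to each point $a$ of the second kind. We verify (3.1).

For $q^k$ and a later point $(u,r)$ of the list, the scalar product in (3.1) equals $(r_k-\rho_k)(\rho_k-r)$, which has a positive infimum. For $a^k=(\pm w_j,\rho)$, every later point $(u,r)$ satisfies $|u|\le w_j$ and $r\le\rho-s_j$, while $r_k-\rho\ge4s_j$. Hence the scalar product is at least

$$-4w_j\psi'(W)+4s_j^2=2s_j^2>0 .$$

Let $g$ be given by Lemma 1 and let $C=\{(u,r);\ |u|\le(W/R)r\}$. This cone contains all the points constructed. Both $q^k$ and $a^k$ are of the form $T_\omega(x^k)$ with $\omega\in(0,b]$, so (3.4) is an instance of (1.2).

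By (3.2), a positive multiple of $(0,1)$ is a subgradient of $g$ at $q^k$, and $g(q^k)>0$. Since $\rho_k\to0$, it follows that $g(u,r)>0$ whenever $r>0$. Thus $0$ is the only minimizer of $g$ on $C$. Finally, by (3.3),

$$D_k\ge\psi(h_{k+1})+[h_k\psi'(h_k)-\psi(h_k)]+h_{k+1}\psi'(h_k)\ge d_k .\qquad\square$$

Theorem 2 rests on a counting lemma. Its proof combines two known devices. One is the division of a nested family of convex bodies into phases according to volume, as in convex body chasing [1]. The other is Dudley's use of an outer parallel body [10].

**Lemma 2.** *Let $\{x^i\}$ be a bounded sequence in $\mathbb{R}^n$, let $m_i$ be affine functions with uniformly bounded gradients, and let $D_i\ge0$. Suppose that, for some $\Delta$,*

$$m_i(x^i)\le0,\qquad m_i(x^l)\ge D_i\quad(l>i),\qquad \sum_{i<l}m_i(x^l)\le\Delta\quad(l\ge1). \tag{3.5}$$

*Then* (2.1) *holds for some constant $K$.*

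**Proof.** Let $G\ge1$ bound the gradients. Fix $\varepsilon\in(0,1]$, and let $i_1<\dots<i_N$ be the indices with $D_i\ge\varepsilon$. By (3.5), $N\varepsilon\le\Delta$. We may assume that $N\ge1$. Put $h_j=m_{i_j}$, $p^j=x^{i_j}$, $p^{N+1}=x^{i_N+1}$, and

$$K_j=\operatorname{conv}\{p^j,\dots,p^{N+1}\}+\frac{\varepsilon}{2G}U .$$

These bodies decrease with $j$, and (3.5) gives

$$h_j(p^j)\le0,\qquad h_j\ge\varepsilon/2\ \text{ on }K_{j+1},\qquad \sum_{j<l}h_j\le2\Delta\ \text{ on }K_l. \tag{3.6}$$

Their volumes lie between a constant multiple of $\varepsilon^n$ and a constant. Hence $\{1,\dots,N\}$ splits into $O(\ln(2/\varepsilon))$ intervals $\{a,\dots,c\}$ with $\operatorname{vol}K_a\le2\operatorname{vol}K_c$. It suffices to show that $c-a=O(\varepsilon^{-\theta})$ for each of them, where $\theta=(n+1)/(n+3)$.

By John's theorem, an affine change of variables gives $U\subset K_c\subset nU$. Relations (3.6) and ratios of volumes are unaffected. If $x\in K_a$, then $K_a$ contains the cone with apex $x$ over the central section of $U$ orthogonal to $x$. The volume bound therefore gives $K_a\subset R_nU$, with $R_n$ depending only on $n$.

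For $a\le j<c$ the function $h_j$ is nonnegative on $U$, so $|\nabla h_j|\le h_j(0)$. By (3.6),

$$\sum_{a\le j<c}|\nabla h_j|\le2\Delta. \tag{3.7}$$

Let $\delta_j=\operatorname{dist}(p^j,K_{j+1})\le R_n$. Then $\delta_j|\nabla h_j|\ge\varepsilon/2$.

The ball $p^j+U$ lies in $K_j+U$. A cap of this ball of height $\min\{\delta_j,1\}$ lies beyond a supporting hyperplane of $K_{j+1}+U$. The volume of the cap is at least $c_n\delta_j^{(n+1)/2}$, with $c_n>0$ depending only on $n$. Adding the successive losses of volume, we obtain

$$\sum_{a\le j<c}\delta_j^{(n+1)/2}\le c_n^{-1}\operatorname{vol}((R_n+1)U). \tag{3.8}$$

Since $\theta/(1-\theta)=(n+1)/2$, Hölder's inequality yields

$$(c-a)(\varepsilon/2)^\theta\le\Big(\sum_{a\le j<c}|\nabla h_j|\Big)^\theta\Big(\sum_{a\le j<c}\delta_j^{(n+1)/2}\Big)^{1-\theta}.$$

By (3.7) and (3.8), the right hand side is bounded independently of $\varepsilon$ and of the interval. □

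**Proof of Theorem 2.** Consider the affine functions

$$m_i(y)=D_i+\langle f'(x^{i+1})-f'(x^i),y-x^{i+1}\rangle .$$

For $y\in C$ we have $m_i(y)=D_f(y,x^i)-D_f(y,x^{i+1})$. The optimality condition in (1.1) gives

$$m_i(y)\ge D_i+[g(x^{i+1})-g(y)]/\omega_i\qquad(y\in C).$$

Taking for $y$ an optimal solution and using (B), we see that $\{x^i\}$ is bounded. Its closure is a compact subset of $C$, on which $f$ and $f'$ are bounded.

Since $\{g(x^i)\}$ is nonincreasing, we have $m_i(x^l)\ge D_i$ for $l>i$. Also,

$$m_i(x^i)=-D_f(x^i,x^{i+1})\le0,\qquad \sum_{i<l}m_i(x^l)=D_f(x^l,x^0).$$

Thus Lemma 2 applies and gives (2.1). The last assertion follows by grouping the numbers $D_k$ into dyadic intervals. □

We turn to Theorem 3. A *pattern* of length $L$ in dimension $n$ is a list of triples

$$(t_d,X_d,Y_d)\in\mathbb{R}\times\mathbb{R}^{n-1}\times\mathbb{R}^{n-1},\qquad 0\le d<L.$$

One should think of $(t_d,X_d)$ as an iterate and of $(1,Y_d)$ as the increment of $f'$ on arrival at it. Put

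$$M(d,e)=t_e-t_d+\langle Y_d,X_e-X_d\rangle .$$

We say that the pattern has *margin* $\gamma>0$ if

$$M(d,e)\ge\gamma\quad(d<e),\qquad \sum_{d=e+1}^uM(d,e)\le-\gamma(u-e)\quad(e<u<L). \tag{3.9}$$

The first inequality will provide the objective, and the second the convexity of the kernel.

The next lemma substitutes a pattern into itself without increasing the dimension. The idea of reusing coordinates at well separated scales is familiar from Assouad's embedding theorem [2]. Here a correction of the first coordinate is needed to control the interaction between scales.

**Lemma 3.** *Let a pattern have length $L$ and margin $1$, and suppose that $|M(d,e)|\le A_1$ and $|\langle Y_d,X_e\rangle|\le A_2$ for all $d,e$. Let $\Lambda>1$ satisfy*

$$\kappa:=\frac{A_1}{\Lambda^2-1}+\frac{4A_2\Lambda^2}{(\Lambda-1)(\Lambda^2-1)}<1. \tag{3.10}$$

*Then there is $K\ge1$ with the following property. For every integer $s\ge1$ there exists a pattern $(\tilde t_l,\tilde X_l,\tilde Y_l)$ in the same dimension, of length $L^s$ and margin $1-\kappa$, such that*

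$$|\tilde t_l|\le K^2\Lambda^{2s},\qquad |\tilde X_l|\le K\Lambda^s,\qquad|\tilde Y_l|\le K\Lambda^s. \tag{3.11}$$

**Proof.** Write $l=\sum_{j<s}l_jL^j$ in base $L$. Put $X_j^l=\Lambda^jX_{l_j}$ and $Y_j^l=\Lambda^jY_{l_j}$, and define

$$\tilde X_l=\sum_jX^l_j,\qquad \tilde Y_l=\sum_jY_j^l,\qquad \tilde t_l=\sum_j\Lambda^{2j}t_{l_j}-\sum_{r<j}\langle Y_j^l,X_r^l\rangle .$$

Summing geometric series gives (3.11). Expanding the function $\tilde M$ of the new pattern, we find

$$\tilde M(i,l)=\sum_j\big[\Lambda^{2j}M(i_j,l_j)+E_j\big],$$

where

$$E_j=\sum_{r<j}\big(\langle Y_r^i,X_j^l-X_j^i\rangle+\langle Y_j^i-Y_j^l,X_r^l\rangle\big).$$

The $j$-th summand vanishes when $i_j=l_j$, and in all cases $|E_j|\le4A_2\Lambda^{2j}/(\Lambda-1)$. Hence, if $J$ is the highest position at which the digits of $i$ and $l$ differ, then

$$|\tilde M(i,l)-\Lambda^{2J}M(i_J,l_J)|\le\kappa\Lambda^{2J}. \tag{3.12}$$

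For $i<l$ we have $i_J<l_J$, and so $\tilde M(i,l)\ge1-\kappa$.

Now fix $l$. The indices $i>l$ form consecutive stretches, some possibly empty, on which $J=0,1,\dots,s-1$. Along the $J$-th stretch the digit $i_J$ runs through $l_J+1,\dots,L-1$, taking each value $L^J$ times in succession. The sum of $M(i_J,l_J)+1$ over an initial part of this stretch is therefore a nonnegative combination of sums

$$\sum_{d=l_J+1}^u[M(d,l_J)+1],$$

which are nonpositive by (3.9). By (3.12), the mean of $\tilde M(i,l)$ over that initial part is at most $-(1-\kappa)\Lambda^{2J}\le-(1-\kappa)$. Adding over the stretches gives the second inequality in (3.9). □

When (3.10) holds, we call

$$\theta^*=\frac{\ln L}{\ln L+2\ln\Lambda}$$

an *exponent* of the pattern. We need patterns which are long compared with the range of $M$.

**Lemma 4.** (I) *In dimension $2$ there is a pattern of margin $1$ with an exponent greater than $0.51$.*

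(II) *For every integer $a\ge4$ there is a pattern of margin $1$ in dimension $1+2a\lceil a\ln a\rceil$ with an exponent at least $1-18/a$.*

**Proof.** (I) We use a staircase with its corners removed. For $k=0,\dots,124$, list the five "horizontal" points $(u,v)=(6k+r,6k)$ and then the five "vertical" points $(u,v)=(6k+6,6k+r)$, where $r=1,\dots,5$. Put

$$t=\frac{u+v}2,\qquad X=\frac{u-v-3}2,$$

and let $Y=1$ at horizontal points and $Y=-1$ at vertical points.

Then $M(d,e)=u_e-u_d$ if the $d$-th point is horizontal, and $M(d,e)=v_e-v_d$ if it is vertical. In both cases $M(d,e)\ge1$ for $e>d$ and $M(d,e)\le-1$ for $e<d$. We have $L=1250$ and may take $A_1=750$ and $A_2=1$. For $\Lambda=30$,

$$\kappa=\frac{750}{899}+\frac{3600}{29\cdot899}<0.98,\qquad \theta^*=\frac{\ln1250}{\ln1250+\ln900}>0.511 .$$

(II) Define $\varphi$ on the integers modulo $2a$ by $\varphi(0)=0$, $\varphi(1)=a$, and $\varphi=-1$ elsewhere. Put

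$$\sigma=\lceil a\ln a\rceil,\qquad L=2^\sigma,\qquad w_j=(1+1/a)^j,\qquad q_j(d)=\lfloor d/2^j\rfloor .$$

Index the coordinates of $\mathbb{R}^{2a\sigma}$ by pairs $(j,c)$, where $0\le j<\sigma$ and $c$ is a residue modulo $2a$. Let $t_d=0$, let $X_d(j,c)$ be $1$ if $c\equiv q_j(d)$ and $0$ otherwise, and let $Y_d(j,c)=4w_j\varphi(c-q_j(d))$. Then $\langle Y_d,X_d\rangle=0$, and

$$M(d,e)=\langle Y_d,X_e\rangle=4\sum_{j<\sigma}w_j\,\varphi(q_j(e)-q_j(d)).$$

Let $d<e$, and let $J$ be the highest binary position at which they differ. Then $q_J(e)=q_J(d)+1$, and $q_j(e)=q_j(d)$ for $j>J$. Hence

$$M(d,e)\ge4\Big(aw_J-\sum_{j<J}w_j\Big)=4a .$$

Next, fix $e$ and $j$, and let $d$ increase from $e+1$. After some initial zeros, which are absent when $j=0$, the numbers $\varphi(q_j(e)-q_j(d))$ run periodically through

$$\underbrace{-1,\dots,-1}_{2a-2},\ a,\ 0,$$

each entry being repeated $2^j$ times. Every initial part of this periodic sequence has mean at most $(2-a)/(2a)\le-1/4$. Thus the term $j=0$ contributes at most $-(u-e)$ to the sum in (3.9), and the other terms contribute nonpositive amounts. The pattern has margin $1$.

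Finally, $|M(d,e)|\le4a^2(1+1/a)^\sigma\le6a^3$. So we may take $A_1=A_2=6a^3$, and then (3.10) holds with $\Lambda=60a^3\le a^6$. Therefore

$$1-\theta^*\le\frac{2\ln\Lambda}{\ln L}\le\frac{12}{a\ln2}\le\frac{18}a .\qquad\square$$

We now join rescaled patterns into one convergent sequence.

**Lemma 5.** *Suppose that a pattern of margin $1$ in dimension $n$ has exponent $\theta^*$. Then there are points $x^i\in\frac12U$ tending to $0$, vectors $v^i$ with $\sum|v^i|<\infty$, and numbers $d_i>0$, $i\ge0$, such that*

$$\langle v^i,x^l-x^i\rangle\ge2d_i\quad(i<l),\qquad \sum_{i=l+1}^u\big[\langle v^i,x^l-x^i\rangle+2d_i\big]\le0\quad(l<u), \tag{3.13}$$

*and $\sum d_i^\theta=\infty$ for $0<\theta<\theta^*$.*

**Proof.** For $r=1,2,\dots$ apply Lemma 3 with $s=r^2$, and put

$$\sigma_r=\frac{2^{-r-2}}{K\Lambda^s},\qquad \mu_r=2^{-r}L^{-s}.$$

The $r$-th group of terms is obtained from the triples $(\tilde t,\tilde X,\tilde Y)$ of that pattern by setting

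$$x=(\sigma_r^2\tilde t-4^{-r},\ \sigma_r\tilde X),\qquad v=\mu_r(1,\sigma_r\tilde Y),\qquad d=\tfrac12(1-\kappa)\mu_r\sigma_r^2 .$$

List the groups one after another. By (3.11), we have $|x^i|\le1/2$, $x^i\to0$ and $\sum|v^i|<\infty$. Within one group, (3.13) is a rescaling of (3.9).

Suppose that $i$ lies in group $r$ and $l$ in another group $r'$, and let $\rho=\min\{r,r'\}$. In $\mu_r^{-1}\langle v^i,x^l-x^i\rangle$, the term $4^{-r}-4^{-r'}$ has absolute value at least $\frac344^{-\rho}$. By (3.11), the other terms total at most $\frac144^{-\rho}$ in absolute value. Since $\frac124^{-\rho}\ge\sigma_r^2$, the product $\langle v^i,x^l-x^i\rangle$ is at least $2d_i$ if $l>i$, and at most $-2d_i$ if $l<i$. This proves (3.13).

The $r$-th group contributes to $\sum d_i^\theta$ a fixed positive multiple of

$$8^{-r\theta}\big(L^{1-\theta}\Lambda^{-2\theta}\big)^{r^2},$$

which tends to infinity when $\theta<\theta^*$. □

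It remains to fit a kernel to these data.

**Lemma 6.** *For sequences as in Lemma 5, there is a coercive function $f:\mathbb{R}^n\to[0,\infty)$ with $f(0)=0$, satisfying* (B) *with $C=\mathbb{R}^n$, such that*

$$\langle f'(x^i)-f'(x^{i-1}),x^l-x^i\rangle\ge d_i,\qquad D_f(x^i,x^{i-1})\ge d_i/2\qquad(1\le i<l). \tag{3.14}$$

**Proof.** We shall twice use functions of the form

$$\chi(z)=\sum_{k\ge1}c_k\big(\max\{|z|-1/k,\,0\}\big)^2,\qquad0<c_k\le2^{-k}. \tag{3.15}$$

They are differentiable and strictly convex, and both $\chi$ and $D_\chi(z,\cdot)$ are coercive. If $z^i\to0$, each term of (3.15) vanishes near all but finitely many $z^i$. Hence the $c_k$ can be chosen so that, for every $i$, the numbers $\chi(z^i)$ and $|\chi'(z^i)|$ lie below prescribed positive bounds.

Since $2d_i\le|v^i|$, we may define the affine functions

$$\ell_u(x)=-\sum_{i>u}\big[\langle v^i,x-x^i\rangle+d_i\big],\qquad u\ge0.$$

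They tend to $0$ pointwise, and their gradients $y^u$ tend to $0$. Letting $l\to\infty$ in (3.13) shows that $\ell_u(0)\le0$. So $F=\sup_u\ell_u$ is convex, Lipschitz and nonnegative, and $F(0)=0$. By (3.13),

$$\ell_l(x^l)-\ell_u(x^l)\ge\min\{d_l,d_{l+1}\}\qquad(u\ne l).$$

As the gradients are bounded, $F=\ell_l$ on an open ball of some radius $\rho_l>0$ about $x^l$.

Choose $\chi$ as in (3.15) with $\chi(y^l)\le d_l/2$ and $|\chi'(y^l)|<\rho_l$ for all $l$. Using Fenchel conjugates, put $F_1=(F^*+\chi)^*$. The function $F^*+\chi$ is lower semicontinuous and strictly convex on its bounded domain. The supremum defining $F_1(x)$ is therefore attained at exactly one point, so $F_1$ is finite and differentiable (see [12, Theorems 23.5 and 25.1]). Moreover, $0\le F_1\le F$, because $\chi\ge0$ and $F^*(0)=\chi(0)=0$.

We have $y^l\in\partial F(x^l-\chi'(y^l))$, whence $x^l\in\partial(F^*+\chi)(y^l)$. Thus $F_1'(x^l)=y^l$, and the tangent function of $F_1$ at $x^l$ is $\ell_l-\chi(y^l)$. It follows that

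$$F_1'(x^i)-F_1'(x^{i-1})=v^i,\qquad D_{F_1}(x^i,x^{i-1})=d_i-\chi(y^i)+\chi(y^{i-1})\ge d_i/2 .$$

Finally, choose $\tilde\chi$ as in (3.15) with $|\tilde\chi'(x^i)|\le\frac12\min\{d_i,d_{i+1}\}$ for all $i$, and put $f=F_1+\tilde\chi$. This function is coercive, differentiable and strictly convex, and $D_f=D_{F_1}+D_{\tilde\chi}$. This gives (B) and the second inequality in (3.14). The first follows from (3.13), since $|x^l-x^i|\le1$. □

**Proof of Theorem 3 and Corollary 1.** A pattern remains a pattern, with the same margin and exponents, when zero coordinates are added. Thus Lemma 4(I) gives an exponent $\theta^*>0.51$ in every dimension $n\ge2$.

For large $n$, the integer $a=\lfloor\sqrt{n/\ln n}\rfloor$ satisfies

$$1+2a\lceil a\ln a\rceil\le n-\frac{n\ln\ln n}{\ln n}+2a+1\le n,\qquad \frac{18}{a}<20\sqrt{\frac{\ln n}n}.$$

So in case (II) too, Lemma 4 gives an exponent $\theta^*>\theta$.

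Apply Lemmas 5 and 6, and then Lemma 1 with $p^i=x^i$ and $Q_i=\{x^{i-1}\}$. The sequence $\{x^i\}$ is generated by the sequential method for the resulting objective, and

$$\sum_kD_k^\theta\ge\sum_{i\ge1}(d_i/2)^\theta=\infty .$$

This proves Theorem 3.

Corollary 1 follows from Theorems 2 and 3, except for the inequality $\theta_1\ge1/2$. For this, take $f(x)=x^2/2$ and $x^k=1/\ln(k+2)$. Lemma 1 applies because the sequence is strictly decreasing, and $\sum|x^{k+1}-x^k|^{2\theta}=\infty$ for every $\theta<1/2$. □

## 4. COMMENTS AND APPLICATIONS

The principal kernels of [4] are powers of the norm of a smooth uniformly convex space. The behavior described in Theorem 3 occurs within this class, from dimension three on.

**Proposition 1.** *Let $n$ and $\theta$ be as in Theorem 3. There is a smooth uniformly convex norm on $\mathbb{R}^{n+1}$ with the following property. For every $p>1$, the sequential method with the kernel $\|\cdot\|^p/p$ gives $\sum D_k^\theta=\infty$ for some Lipschitz convex objective having a minimizer, some initial point and some parameters $\omega_k\in(0,b]$.*

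**Proof.** Take $f$, $x^i$ and $d_i$ from the proof of Theorem 3. Multiplying $f$ and the $d_i$ by a positive constant, we may assume that $f\le1/4$ on $U$. Put $H(t)=|t|$ for $|t|\ge1$ and $H(t)=(1+t^2)/2$ otherwise, and define

$$\mu(\alpha,\beta)=\tfrac12[\alpha+\beta+H(\alpha-\beta)],\qquad G(x,\zeta)=\mu\big(f(x)+\zeta,\ f(-x)-\zeta\big).$$

The function $\mu$ is convex, differentiable and nondecreasing in each variable. It increases strictly when both variables increase, and $\mu(\alpha,\beta)\ge\max\{\alpha,\beta\}$. Hence $G$ is even, convex, differentiable and coercive, and $G(0)=1/4$.

The function $G$ is not constant on any segment. Indeed, it is strictly convex along segments on which $x$ varies, and $H$ is not constant on any interval. So $\{G\le1\}$ is the unit ball of a smooth strictly convex norm, which is uniformly convex by compactness.

Near the unit vector $u^i=(x^i,1-f(x^i))$ we have $G(x,\zeta)=f(x)+\zeta$. Thus $\nu^i=(f'(x^i),1)$ is an outer normal at $u^i$, and its dual norm is

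$$r_i=\langle\nu^i,u^i\rangle=1+D_f(0,x^i).$$

Write $w^i=f'(x^i)-f'(x^{i-1})$. Letting $l\to\infty$ in (3.14) gives $\langle w^i,-x^i\rangle\ge0$. Hence

$$r_{i-1}-r_i=D_f(x^i,x^{i-1})+\langle w^i,-x^i\rangle\ge0 .$$

Put $\Phi=\|\cdot\|^p/p$, $\rho_i=r_i^{1/(p-1)}\ge1$ and $z^i=\rho_iu^i$. Then $\Phi'(z^i)=\nu^i$ and $z^i\to(0,1)$. For $l>i$,

$$\langle\nu^i-\nu^{i-1},z^l-z^i\rangle=\rho_l\langle w^i,x^l-x^i\rangle+(\rho_i-\rho_l)\langle w^i,-x^i\rangle\ge d_i .$$

By Lemma 1, $\{z^i\}$ is generated by the sequential method with kernel $\Phi$. Convexity of $t^p/p$ gives $\Phi(z^i)-\Phi(z^{i-1})\ge r_{i-1}(\rho_i-\rho_{i-1})$, and therefore

$$D_\Phi(z^i,z^{i-1})\ge\rho_i\langle\nu^{i-1},u^{i-1}-u^i\rangle=\rho_iD_f(x^i,x^{i-1})\ge d_i/2 .\qquad\square$$

Averaging alone does not account for Theorem 1. With the quadratic kernel, the parallel method has the same finite length property as the classical one. We use the theorem of [8] in the following form: a bounded sequence in $\mathbb{R}^n$ which satisfies

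$$|x^l-x^{k+1}|\le|x^l-x^k|\qquad(k<l) \tag{4.1}$$

has $\sum|x^{k+1}-x^k|<\infty$.

**Proposition 2.** *If* (A) *holds and $f(x)=\frac12|x|^2$, then every sequence generated by the parallel method satisfies* (1.4).

**Proof.** The point $T_\omega(x)$ is the projection of $x$ onto the sublevel set $\{y\in C;\ g(y)\le g(T_\omega(x))\}$. Sublevel sets are nested, so $T_\omega$ does not increase the distance to any nonempty sublevel set. Since these distance functions are convex, an iteration of (1.2) does not increase them either.

Fix $k<l$. Put $u=x^{k+1}-x^k$ and $u_\omega=T_\omega(x^k)-x^k$, and let $e$ be half the squared distance to the sublevel set determined by $T_\omega(x^k)$. The function $e$ is convex, its gradient is $1$-Lipschitz, and $e'(x^k)=-u_\omega$. Hence

$$-\langle u_\omega,x^l-x^k\rangle\le e(x^l)-e(x^k)\le e(x^{k+1})-e(x^k)\le-\langle u_\omega,u\rangle+\tfrac12|u|^2 .$$

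Integrating the two outer terms with respect to $\lambda_k$ gives $\langle u,x^l-x^k\rangle\ge\frac12|u|^2$, which is (4.1). The sequence is bounded by [4, Theorem 1(II)], so the theorem of [8] applies. □

Parameters approaching zero cannot be avoided in Theorems 1 and 3. Suppose that all $\lambda_k$ are concentrated on a fixed interval $[a,b]$ with $a>0$, and that either the method is sequential or $D_f(z,\cdot)$ is convex for an optimal solution $z$. Inequalities (2.2), (3.2) and (3.4) of [4], together with Jensen's inequality, give

$$a\sum_{i\ge k}D_i\le g(x^k)-g(z),\qquad \sum_{k\ge1}[g(x^k)-g(z)]\le bD_f(z,x^0).$$

Thus $\sum kD_k<\infty$, and Hölder's inequality gives $\sum D_k^\theta<\infty$ for every $\theta>1/2$. What fails for general kernels is an estimate of this strength which holds, as (1.4) does, for all choices of the parameters.

The exact value of $\theta_n$ is unknown for every $n\ge2$, and (2.2) leaves the order of $1-\theta_n$ between $1/n$ and $\sqrt{(\ln n)/n}$. By Lemmas 1, 3, 5 and 6, any single finite pattern with a larger exponent than those of Lemma 4 would improve the lower bound for $\theta_n$ in its dimension.
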